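\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}[1]{\mathrm{R}_{\mathtt{#1}}}
\newcommand{\Rs}[1]{\mathrm{R}^{*}_{\mathtt{#1}}}
\newcommand{\Rp}[1]{\mathrm{R}'_{\mathtt{#1}}}
\newcommand{\smax}{\circ^{s,\max}}
\newcommand{\smin}{\circ^{s,\min}}
\newcommand{\iv}[2]{\langle #1,#2\rangle}

\title{Structural Postulates for Surprise Minimization Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hamming surprise min-max operator revises a belief by selecting those
models of the new information whose worst-case relative surprise is smallest.
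The characterization proposed when it was introduced depends on a postulate
meant to simulate this computation, and we observe that the operator violates
that postulate. We give a characterization in which no postulate refers to
distances or worst cases. For consistent priors over a countably infinite set of
atoms, three basic revision postulates and six structural ones admit exactly
five operators: the surprise min-max operator, Forbus's update operator, their
duals, and the operator that ignores the prior. Two further conditions, on one
and two atoms respectively, single out the surprise min-max operator, and none
of the eight non-basic postulates can be dropped. A separate, procedural set of
postulates characterizes the operator over every fixed finite alphabet, without
spare atoms.
\end{abstract}

\section{Introduction}
A belief revision operator tells an agent what to believe after it receives
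reliable information. The classical postulates \cite{AGM,KM} delimit a large
class of such operators, whereas concrete proposals, such as Dalal's \cite{Dalal},
are usually specified by a distance and a rule for aggregating it. A
characterization of a concrete operator connects the two levels, by naming the
principles that commit an agent to that distance and that rule.

Haret \cite{Haret} proposed an operator that is sensitive to the context set by
the new information. From the standpoint of a model $v$ of the prior, the
\emph{relative surprise} of an outcome is its Hamming distance to $v$, less the
distance from $v$ to the nearest outcome still possible. The \emph{Hamming
surprise min-max operator} selects the outcomes whose greatest relative surprise
is least. The main theorem of \cite{Haret} states a characterization of this
operator. For priors with several models the work is done by one postulate,
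$\R{BOWS}$, which pads interpretations with as many new atoms as certain Hamming
distances dictate, and then prescribes a maximization followed by a
minimization.

This leaves unexplained why an agent should subtract distances, or attend to the
worst case, since both operations are written into the postulate. There is also
a technical obstacle: as we show below, the operator does not satisfy
$\R{BOWS}$. In this paper we derive the operator from qualitative principles.
Central among them is the requirement that, once the new information settles an
atom, the agent's earlier opinion of that atom should cease to matter.

\paragraph{Contributions.}
We consider consistent priors and, to make precise the assumption of
\cite{Haret} that unused atoms are always available, a countably infinite set of
atoms. In this setting we find all operators that satisfy success, consistency,
syntax independence and six structural postulates. There are five
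(Theorem~\ref{th:five}). Two of them keep the belief $p$ when nothing is
learned: the surprise min-max operator and Forbus's update operator
\cite{Forbus}. One revision problem on two atoms separates these two, which
gives a characterization of the surprise min-max operator by eight postulates
that are independent over the three basic ones (Theorem~\ref{th:main}). In
particular, the Hamming distance, its normalization, and the restriction of the
aggregation rule to minimum or maximum are all derived.

Over a finite alphabet, the same postulates determine the operator on all
problems with at most $k$ atoms, provided the alphabet is large enough in terms
of $k$ (Corollary~\ref{cor:finite}). We also repair $\R{BOWS}$, obtaining a
procedural characterization valid over every finite alphabet, with no unused
atoms (Theorem~\ref{th:finite}).

\paragraph{Related work.}
The closest work is \cite{Haret}. From it we take the operator, the Neutrality
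and Flipping postulates, the symmetry argument for complete priors, and the
device of padding models with new atoms. Invariance under renaming also appears
in \cite{HR,MS,HW}. Our Unanimity postulate is one of Revesz's postulates for
model-fitting \cite{Revesz}, and has a counterpart in belief merging \cite{KPP}.

In decision theory the operator corresponds to minimax regret, axiomatized by
Milnor \cite{Milnor} and, for choice correspondences, by Hayashi \cite{Hayashi}
and Stoye \cite{Stoye}. Our Overriding postulate is a logical relative of
Milnor's column linearity. Our restricted coherence postulates adapt his special
row adjunction and Stoye's independence of never-optimal alternatives, and we
follow Stoye in extracting a preference from menus with the same best attainable
values. Those axiomatizations start from acts with given outcomes, and use
dominance, continuity and mixtures of acts. None of these is assumed here, and
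even the dependence of revision on a numerical table has to be proved. Reducing
an act to its set of outcomes goes back to Arrow and Hurwicz \cite{AH}, and a
classification of attitudes to ignorance in a similar spirit to ours, for a
different model, is given in \cite{CM}. We know of no characterization of the
surprise min-max operator other than the one proposed in \cite{Haret}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:postulates} examines
$\R{BOWS}$ and presents our postulates. Section~\ref{sec:tables} shows that they
make revision a function of the table of surprise values, and
Section~\ref{sec:main} determines this function. Section~\ref{sec:finite} treats
finite alphabets, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Propositional logic.}
Formulas are built from a countably infinite set of atoms with the usual
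connectives and the constants $\top$, $\bot$. An \emph{alphabet} is a finite set
$A$ of atoms, and an \emph{interpretation over $A$} is a subset of $A$, often
written as a word. An interpretation over a union of disjoint alphabets is
written as a tuple. If $A$ contains the atoms of $\phi$, then $[\phi]_A$, or
just $[\phi]$, is the set of models of $\phi$ over $A$. We write $\phi_v$,
$\mu_{w,w'}$ and so on for formulas with exactly the displayed models, and call
$\phi_v$ \emph{complete}. The Hamming distance is $d(v,w)=|v\triangle w|$, and
$d(v,M)=\min_{w\in M}d(v,w)$ for nonempty $M$.

A \emph{renaming} $r$ is a permutation of the atoms. For a finite set $x$ of
atoms, the \emph{flip} $f_x$ negates the atoms of $x$ in a formula, and sends an
interpretation $w$ to $w\triangle x$. A \emph{symmetry} is a composition of
renamings and flips. The \emph{dual} $\overline{\phi}$ is obtained by flipping
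all atoms of $\phi$. The result of \emph{forgetting} $p$ in $\phi$ \cite{LR} is
$\exists p.\phi=\phi[p/\top]\lor\phi[p/\bot]$.

\paragraph{Belief revision.}
A \emph{revision operator} $\circ$ assigns a formula $\phi\circ\mu$ to every
consistent prior $\phi$ and every formula $\mu$. Priors are consistent
throughout, and operators whose outputs are always equivalent are identified. We
refer to the following Katsuno--Mendelzon postulates \cite{KM}.
\begin{description}
\item[($\R1$)] $\phi\circ\mu\models\mu$.
\item[($\R3$)] $\phi\circ\mu$ is consistent whenever $\mu$ is.
\item[($\R4$)] $\phi\circ\mu\equiv\phi'\circ\mu'$ whenever $\phi\equiv\phi'$ and
$\mu\equiv\mu'$.
\item[($\R5$)] $(\phi\circ\mu_1)\land\mu_2\models\phi\circ(\mu_1\land\mu_2)$.
\item[($\R6$)] $\phi\circ(\mu_1\land\mu_2)\models(\phi\circ\mu_1)\land\mu_2$
whenever the latter formula is consistent.
\end{description}
We call $\R1$, $\R3$ and $\R4$ the \emph{basic postulates}. The \emph{dual} of
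an operator $\circ$ maps $(\phi,\mu)$ to $\overline{\phi}\circ\mu$, and the
\emph{trivial operator} maps $(\phi,\mu)$ to $\mu$.

\paragraph{Relative surprise.}
For $w\in M$, put $s^M(v,w)=d(v,w)-d(v,M)$. With $V=[\phi]$ and
$M=[\mu]\neq\emptyset$, define
\[
[\phi\smax\mu]=\operatorname*{argmin}_{w\in M}\ \max_{v\in V}s^M(v,w),
\qquad
[\phi\smin\mu]=\operatorname*{argmin}_{w\in M}\ \min_{v\in V}s^M(v,w).
\]
All concrete operators in this paper return $\bot$ for inconsistent $\mu$. The
operator $\smax$ is the Hamming surprise min-max operator. The operator $\smin$
selects the $w$ that are nearest in $M$ to some $v\in V$, so it is Forbus's
operator. Adding to the alphabet an atom that occurs in neither formula gives
\begin{equation}\label{eq:free}
s^{M\times\{0,1\}}\big((v,b'),(w,b)\big)=s^M(v,w)+|b-b'|,
\end{equation}
where $b,b'$ are truth values of the new atom. Every maximum over the prior thus
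grows by $1$, and every minimum is unchanged, so neither operator depends on the
alphabet.

\section{Postulates for Relative Surprise Minimization}\label{sec:postulates}
We begin with the postulate used in \cite{Haret}. Over an alphabet $A$, let
$[\epsilon]=\{\emptyset\}$ and $[\alpha]=\{A\}$. To each $u\in[\phi]$ assign a
block of $d(u,[\mu])$ new atoms, and let $v^*$ be $v$ together with the blocks
of all \emph{other} models of $\phi$. Postulate $\R{BOWS}$ reads
\[
\phi\circ\mu\equiv\mu\land\bigvee_{v\in[\phi]}f_{v^*}(\sigma),
\quad\text{where}\quad
\sigma=\epsilon\circ\bigvee_{v\in[\phi]}\big(\alpha\circ f_{v^*}(\mu)\big).
\]

\begin{proposition}\label{prop:bows}
Over any nonempty alphabet, $\smax$ violates $\R{BOWS}$.
\end{proposition}
\begin{proof}
Let $\phi=\epsilon$ and $[\mu]=\{\emptyset,a\}$. The prior has the single model
$v=\emptyset$, so $v^*=\emptyset$. We have $[\alpha\smax\mu]=\{a\}$, and hence
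$[\sigma]=\{a\}$. The postulate therefore demands the result $\{a\}$, while
$[\epsilon\smax\mu]=\{\emptyset\}$.
\end{proof}

\noindent
Theorem~3 of \cite{Haret} is thus incorrect as stated. The inner revision in
$\sigma$ maximizes over the models of $\mu$, whereas the operator maximizes over
those of $\phi$. Section~\ref{sec:finite} gives a repair. Our main aim, however,
is to do without a postulate that spells out the computation.

The first two postulates, \emph{Neutrality} and \emph{Flipping}, say that the
names and polarities of atoms carry no information. Unlike \cite{Haret}, we
impose them on all priors.
\begin{description}
\item[($\R N$)] $r(\phi\circ\mu)\equiv r(\phi)\circ r(\mu)$ for every renaming
$r$.
\item[($\R F$)] $f_x(\phi\circ\mu)\equiv f_x(\phi)\circ f_x(\mu)$ for every flip
$f_x$.
\end{description}
\emph{Overriding} says that a newly learned literal replaces whatever was
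believed about its atom. \emph{Unanimity} says that an outcome accepted under
each of two priors is accepted when the agent is undecided between them.
\begin{description}
\item[($\R O$)] If $\ell\in\{p,\lnot p\}$ and $p$ does not occur in $\mu$, then
$\phi\circ(\mu\land\ell)\equiv((\exists p.\phi)\circ\mu)\land\ell$.
\item[($\R U$)] $(\phi_1\circ\mu)\land(\phi_2\circ\mu)\models
(\phi_1\lor\phi_2)\circ\mu$.
\end{description}
Call $\mu_2$ \emph{harmless} for $\phi$ and $\mu_1$ if, over some alphabet
containing the atoms of the three formulas, $(\phi_v\circ\mu_1)\land\mu_2$ is
consistent for all $v\in[\phi]$. Harmless information leaves each model of the
prior one of its preferred outcomes, and we require coherence only in this case.
\begin{description}
\item[($\Rs5$)] $\R5$ holds whenever $\mu_2$ is harmless for $\phi$ and $\mu_1$.
\item[($\Rs6$)] $\R6$ holds whenever $\mu_2$ is harmless for $\phi$ and $\mu_1$.
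\end{description}
An operator is \emph{structural} if it satisfies the basic postulates and these
six. The last two postulates, \emph{Inertia} and \emph{Hedging}, concern
distinct atoms $p$ and $q$.
\begin{description}
\item[($\R I$)] $p\circ\top\equiv p$.
\item[($\R H$)] $(p\leftrightarrow q)\circ\top\not\models p\leftrightarrow q$.
\end{description}
Hedging asks an agent torn between the opposite states $\emptyset$ and $pq$ to
admit at least one state in between.

\begin{example}
Over $\{a,b,c\}$, take $[\phi]=\{a,b\}$ and $\mu=a\land c$, as in Example~6 of
\cite{Haret}. Forgetting $a$ and $c$ in $\phi$ leaves a tautology, so Overriding
gives $\phi\circ\mu\equiv(\top\circ\top)\land a\land c$. The formula
$\top\circ\top$ is consistent and invariant under all flips, hence a tautology.
Every structural operator therefore returns $\{ac,abc\}$.
\end{example}

\begin{proposition}\label{prop:sound}
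The operators $\smax$, $\smin$ and the trivial operator are structural, and so
is the dual of any structural operator. Both $\smax$ and $\smin$ satisfy $\R I$,
and of these two only $\smax$ satisfies $\R H$.
\end{proposition}
\begin{proof}
Consider $\smax$ and $\smin$. The basic postulates are immediate, and $\R N$,
$\R F$ hold because symmetries preserve $d$. An atom that is constant on $M$
contributes equally to $d(v,w)$ and $d(v,M)$, which gives $\R O$. A point that
minimizes two functions on $M$ also minimizes their pointwise maximum and
minimum, which gives $\R U$. Harmless information leaves every $d(v,M)$
unchanged, and with it the score of every remaining outcome. This gives $\Rs5$
and $\Rs6$. Postulate $\R I$ is immediate. Finally, revising
$p\leftrightarrow q$ by $\top$ yields $\{p,q\}$ under $\smax$ and
$\{\emptyset,pq\}$ under $\smin$.

The trivial operator is plainly structural. For duals, note that dualizing a
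prior commutes, up to equivalence, with renaming, flipping, forgetting and
disjunction, and maps the complete formulas entailing $\phi$ onto those
entailing $\overline{\phi}$. Each instance of a structural postulate for the
dual is thus an instance of that postulate for the original operator.
\end{proof}

\section{From Revision Problems to Surprise Tables}\label{sec:tables}
Fix a structural operator $\circ$. A \emph{problem} over $A$ is a pair $(V,M)$
of nonempty sets of interpretations over $A$. If $p$ occurs in neither $\phi$
nor $\mu$, then $\R F$ makes $\phi\circ\mu$ invariant under flipping $p$. So for
$\phi$ and $\mu$ over $A$, the result is equivalent to a formula over $A$. By
the basic postulates, setting $C([\phi]_A,[\mu]_A)=[\phi\circ\mu]_A$ assigns to
every problem a nonempty \emph{solution} $C(V,M)\subseteq M$. It has the
following properties.
\begin{description}
\item[(C1)] $C(gV,gM)=gC(V,M)$ for every symmetry $g$ between the
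interpretations over two alphabets.
\item[(C2)] $C(V,M\times\{z\})=C(V|_A,M)\times\{z\}$, where $M$ is over $A$, $z$
is over a disjoint alphabet, and $V|_A$ is the projection of $V$ to $A$.
\item[(C3)] $C(V\times\{0,1\},M\times\{0,1\})=C(V,M)\times\{0,1\}$.
\item[(C4)] $C(V_1,M)\cap C(V_2,M)\subseteq C(V_1\cup V_2,M)$.
\item[(C5)] If $M'\subseteq M$ meets $C(V,M)$, and meets $C(\{v\},M)$ for every
$v\in V$, then $C(V,M')=C(V,M)\cap M'$.
\end{description}
Here (C1) restates $\R N$ and $\R F$, and (C2) is $\R O$ applied one atom at a
time. Property (C3) comes from reading the same formulas over a larger alphabet,
(C4) is $\R U$, and (C5) combines $\Rs5$ and $\Rs6$.

We will make repeated use of a standard revealed preference argument
\cite{Arrow,Hansson}, which we prove in the form needed.

\begin{lemma}\label{lem:order}
Let $\mathcal M$ be a nonempty family of nonempty finite subsets of a set $X$,
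closed under finite supersets. Let $c$ assign to each $M\in\mathcal M$ a
nonempty subset of $M$, so that $c(M')=c(M)\cap M'$ whenever $M'\subseteq M$ are
in $\mathcal M$ and $M'$ meets $c(M)$. Call $x$ \emph{eligible} if it lies in
some $c(M)$. There is a total preorder $\preceq$ on $X$, with strict part
$\prec$ and equivalence $\sim$, such that:
\begin{enumerate}
\item[(a)] $c(M)$ is the set of $\preceq$-minimal elements of $M$;
\item[(b)] if $x\preceq y$ and at least one of $x,y$ is eligible, then
$x\in c(M)$ and $y\in M$ for some $M\in\mathcal M$;
\item[(c)] if an involution $g$ of $X$ preserves $\mathcal M$ and commutes with
$c$, then $x\sim gx$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\preceq y$ if $y$ is not eligible, or if $x\in c(M)$ and $y\in M$ for some
$M$. The set $c(M\cup N)$ meets $M$ or $N$, and contains $c(M)$ or $c(N)$
accordingly. So any two eligible elements are comparable, and $\preceq$ is
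total.

Suppose $x\in c(M)$ and $y\in M\cap c(N)$. If $c(M\cup N)$ meets $N$ then it
contains $y$. It therefore meets $M$ in any case, and so $x\in c(M\cup N)$. If
$x\preceq y\preceq z$ with $z$ eligible, this situation arises with $z\in N$,
which proves transitivity. If $x\in N$ and $x\preceq y\in c(N)$, it gives
$x\in c(M\cup N)\cap N=c(N)$. Since chosen elements are minimal by definition,
(a) follows.

For (b), use the definition if $y$ is eligible. If instead $x\in c(M)$, then $x$
is minimal in $M\cup\{y\}$. For (c), $g$ preserves $\preceq$, so $x\preceq gx$
iff $gx\preceq x$, and one of the two holds.
\end{proof}

\noindent
The first application is to complete priors.

\begin{lemma}\label{lem:complete}
If $\circ$ satisfies $\R I$, then
$C(\{v\},M)=\operatorname{argmin}_{w\in M}d(v,w)$. If instead
$p\circ\top\equiv\top$ for all atoms $p$, then $\circ$ is trivial.
\end{lemma}
\begin{proof}
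By (C5), Lemma~\ref{lem:order} applies to $C(\{v\},\cdot)$ on all nonempty sets
of interpretations over the alphabet. Two interpretations equally far from $v$
are exchanged by an involutive symmetry fixing $v$, so they are equivalent. Now
let $w$ agree with $v$ on $p$, and let $w'=w\triangle\{p\}$. By (C2) and (C1),
the problem $(\{v\},\{w,w'\})$ reduces to $p\circ\top$. Under $\R I$ we get
$w\prec w'$, so $\preceq$ is the order by distance from $v$. If
$p\circ\top\equiv\top$ we get $w\sim w'$, so all interpretations are equivalent.
Then $C(\{v\},M)=M$ for all $v$, and (C4) gives $C(V,M)=M$.
\end{proof}

\noindent
\emph{From here through Lemma~\ref{lem:dichotomy}, $\circ$ is structural and
satisfies $\R I$.} The condition on the sets $C(\{v\},M)$ in (C5) now says that
$d(v,M')=d(v,M)$ for all $v\in V$.

We next show that outcomes at the same distance from each model of the prior are
treated alike. This does not follow directly from (C1), since there need not be
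a symmetry that exchanges the outcomes and preserves the prior. There is one
that fixes any \emph{two} models of the prior, and the proof arranges for this
to be enough.

\begin{lemma}\label{lem:equal}
If $w\in C(V,M)$, $w'\in M$ and $d(v,w)=d(v,w')$ for all $v\in V$, then
$w'\in C(V,M)$.
\end{lemma}
\begin{proof}
Put $\kappa(v)=|v|-d(v,M)$. We may assume that $\kappa(v)\in\{0,1\}$ for all
$v\in V$. Indeed, let $n$ be the size of the alphabet, so that
$|\kappa(v)|\le n$, and take a set $B$ of $n$ new atoms. Add all of $B$ to each
member of $M$, and add $t_v=\lceil(n-\kappa(v))/2\rceil$ atoms of $B$ to each
$v\in V$. This turns $\kappa(v)$ into $\kappa(v)+2t_v-n\in\{0,1\}$. It keeps $w$
and $w'$ equidistant from each model of the prior and, by (C2), does not affect
which outcomes are chosen.

On three disjoint copies of the resulting alphabet, define, for $z\in\{w,w'\}$,
\begin{gather*}
W=\{(u,v,v)\mid u,v\in V,\ \kappa(u)=\kappa(v)\},\\
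M^1_z=M\times\{\emptyset\}\times\{z\},\qquad
M^2_z=\{\emptyset\}\times M\times\{z\}.
\end{gather*}
The distance from $t=(u,v,v)\in W$ to each of the four sets $M^i_z$ is
\[
m(t)=|u|+|v|-\kappa(v)+d(v,w).
\]
Let $X$ consist of the interpretations $x$ with $d(t,x)\ge m(t)$ for all
$t\in W$, and $\mathcal M$ of the nonempty $N\subseteq X$ with $d(t,N)=m(t)$ for
all $t\in W$. By (C5), Lemma~\ref{lem:order} applies to $C(W,\cdot)$. We
establish three equivalences in the resulting preorder.

(i) \emph{$(w,\emptyset,z)\sim(\emptyset,w,z)$ for $z\in\{w,w'\}$.}
By (C2), the third coordinate can be removed from the problem
$(W,M^1_z\cup M^2_z)$. What remains is invariant under exchanging the other two
coordinates. So by (C1) the solution meets both $M^1_z$ and $M^2_z$, and by (C5)
it includes $C(W,M^1_z)$ and $C(W,M^2_z)$. The first and second projections of
$W$ both equal $V$. Hence, by (C2), these two sets contain $(w,\emptyset,z)$ and
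$(\emptyset,w,z)$, respectively.

(ii) \emph{$(w,\emptyset,w)\sim(w,\emptyset,w')$.}
Let $Y\subseteq V$ contain exactly one element for each value taken by $\kappa$,
say $Y=\{y,y'\}$, possibly with $y=y'$. Some symmetry $g$ fixes $y$ and $y'$ and
exchanges $w$ and $w'$. To see this, flip so that $y=\emptyset$. Equidistance
then gives $|w|=|w'|$ and $|w\cap y'|=|w'\cap y'|$. So the atoms of
$w\setminus w'$ can be swapped in pairs with those of $w'\setminus w$, with each
pair lying inside $y'$ or outside it.

Let $W_Y=\{(u,v,v)\in W\mid v\in Y\}$. Acting on the third coordinate, $g$
preserves the problem $(W_Y,M^1_w\cup M^1_{w'})$, whose solution therefore meets
both $M^1_w$ and $M^1_{w'}$. The first projection of $W_Y$ is still $V$, so by
(C5) and (C2) this solution contains $(w,\emptyset,w)$ and $(w,\emptyset,w')$.
Since $W$ is the union of the sets $W_Y$, (C4) puts both in
$C(W,M^1_w\cup M^1_{w'})$.

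(iii) \emph{$(\emptyset,w',w)\sim(\emptyset,w,w')$.}
Exchanging the last two coordinates fixes each member of $W$, so
Lemma~\ref{lem:order}(c) applies.

Together these give
\[
(\emptyset,w',w)\sim(\emptyset,w,w')\sim(w,\emptyset,w')
\sim(w,\emptyset,w)\sim(\emptyset,w,w).
\]
The first term lies in $M^2_w$, and the last lies in
$C(W,M^2_w)=\{\emptyset\}\times C(V,M)\times\{w\}$. So the first is chosen too,
and $w'\in C(V,M)$.
\end{proof}

\noindent
We can now pass from interpretations to numbers. A \emph{table} is a nonempty
finite matrix $T$ of natural numbers, with a zero in each column, such that
\[
T(i,j)\equiv\pi_i+\kappa_j\pmod 2
\]
for some $\pi_i,\kappa_j\in\{0,1\}$. A problem $(V,M)$ \emph{realizes} $T$ if
$V$ and $M$ are listed as $(v_j)$ and $(w_i)$, possibly with repetitions, so
that $T(i,j)=s^M(v_j,w_i)$. Every problem realizes a table, because $d(v,w)$ has
the parity of $|v|+|w|$.

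\begin{lemma}\label{lem:table}
Every table $T$ has a realization with pairwise distinct $w_i$. The set
$c(T)=\{i\mid w_i\in C(V,M)\}$ is the same for all realizations of $T$.
\end{lemma}
\begin{proof}
Choose pairwise disjoint sets $w_i$ of atoms such that $|w_i|$ has parity
$\pi_i$ and exceeds $T(i,j)+\kappa_j$ for all $j$. Let $v_j$ consist of
$(|w_i|-T(i,j)-\kappa_j)/2$ atoms from each $w_i$. Then
$d(v_j,w_i)=|v_j|+\kappa_j+T(i,j)$. As each column has a zero, this realizes
$T$.

Now take two realizations $(V,M)$ and $(V',M')$. By (C1), we may assume that
their alphabets are disjoint. Fix a row $h$, and put
\[
W=\{(v_j,v'_j)\mid j\text{ a column}\},\qquad
N=M\times\{w'_h\},\qquad N'=\{w_h\}\times M'.
\]
The distance from $(v_j,v'_j)$ to both $(w_i,w'_h)$ and $(w_h,w'_i)$ is
\[
T(i,j)+T(h,j)+d(v_j,M)+d(v'_j,M').
\]
By Lemma~\ref{lem:equal}, $C(W,N\cup N')$ contains one of these two outcomes iff
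it contains the other. In particular it meets both $N$ and $N'$, and these sets
are equally far from each member of $W$. By (C5) and (C2), its intersections
with them are $C(V,M)\times\{w'_h\}$ and $\{w_h\}\times C(V',M')$. Thus
$w_i\in C(V,M)$ iff $w'_i\in C(V',M')$.
\end{proof}

\noindent
We call the rows in $c(T)$ \emph{chosen}. Let $T^+$ be the table with rows
$(i,b)$, columns $(j,b')$ and entries $T(i,j)+|b-b'|$, for $b,b'\in\{0,1\}$.
Passing to realizations gives the following rules.
\begin{description}
\item[(T1)] Reordering or repeating rows and columns does not affect which rows
are chosen (Lemma~\ref{lem:table}).
\item[(T2)] If deleting rows leaves a zero in every column and at least one
chosen row, then the chosen rows of the new table are the surviving chosen rows
(by (C5)).
\item[(T3)] If the columns are split into two nonempty groups, a row chosen in
both subtables is chosen in the whole table (by (C4)).
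\item[(T4)] $c(T^+)=c(T)\times\{0,1\}$ (by (C3) and Equation~\eqref{eq:free}).
\item[(T5)] In a table with one column, exactly the zero rows are chosen
(Lemma~\ref{lem:complete}).
\end{description}

\section{Characterizing the Hamming Surprise Min-Max Operator}\label{sec:main}
In this section we show that (T1)--(T5) leave only two possibilities for $c$.
The plan is to rank rows by their \emph{ranges}, i.e., their sets of entries,
and then to use (T4) to reduce to ranges that are intervals. Some care is
needed, since the parity condition prevents us from rearranging entries freely.

Call a finite set of natural numbers \emph{mixed} if it has both an even and an
odd element, and call a table \emph{mixed} if the range of each row is mixed. A
\emph{profile} is a bounded sequence $x\colon\mathbb N\to\mathbb N$ whose terms
alternate in parity and which takes each of its values infinitely often. The
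ranges of profiles are exactly the mixed sets, and for a given range the parity
of $x(0)$ can be chosen freely. A \emph{menu} is a finite set $M$ of profiles
such that at every position some member of $M$ is zero.

A menu determines a mixed table, whose rows are its members and whose columns
are the finitely many distinct vectors $(x(j))_{x\in M}$. Conversely, every
mixed table arises from a menu, up to repeated rows and columns: list its
columns in an infinite sequence, each infinitely often, with alternating values
of $\kappa_j$. Let $c(M)$ be the set of profiles chosen in the table of $M$. By
(T1) and (T2), Lemma~\ref{lem:order} applies, and yields a total preorder
$\preceq$ on profiles.

\begin{lemma}\label{lem:range}
Profiles with the same range are equivalent.
\end{lemma}
\begin{proof}
Consider an involution of the positions $\mathbb N$ that preserves the parity of
every position, or reverses the parity of every position. It maps profiles to
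profiles and menus to menus, and only reorders columns. By
Lemma~\ref{lem:order}(c), it maps each profile to an equivalent one.

Let $x$ and $y$ have the same range. After swapping positions $2j$ and $2j+1$ in
$y$ for all $j$, if necessary, we may assume that $x(0)$ and $y(0)$ have equal
parity. For each value $a$, the sets $x^{-1}(a)$ and $y^{-1}(a)$ are then
infinite and lie in the same parity class. So a parity-preserving permutation of
positions takes $x$ to $y$. This permutation is a product of two
parity-preserving involutions: on each of its cycles, indexed by $\mathbb Z$ or
$\mathbb Z/n\mathbb Z$, the map $t\mapsto t+1$ is $t\mapsto-t$ followed by
$t\mapsto1-t$. Hence $x\sim y$.
\end{proof}

\noindent
We may therefore regard $\preceq$ as a total preorder on mixed sets, and
\emph{the chosen rows of a mixed table are those with $\preceq$-minimal range}.
By Lemma~\ref{lem:order}(b), eligibility also depends only on the range, and $S$
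is eligible whenever $S\preceq S'$ for some eligible $S'$. Write
$S^+=S\cup\{a+1\mid a\in S\}$ and $\iv ab=\{a,a+1,\dots,b\}$.

\begin{lemma}\label{lem:rules}
The preorder on mixed sets has the following properties.
\begin{enumerate}
\item[(a)] If $S_1$ and $S_2$ are eligible, $S_1\preceq S'_1$ and
$S_2\preceq S'_2$, then $S_1\cup S_2\preceq S'_1\cup S'_2$.
\item[(b)] If $S$ is eligible, then $S\sim S'$ implies $S^+\sim(S')^+$, and
$S\prec S'$ implies $S^+\prec(S')^+$.
\item[(c)] For $a,k\ge1$, the set $\iv0k$ is eligible and
$\iv0k\prec\iv a{a+k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $k=1,2$, take profiles $x_k$ and $y_k$ with ranges $S_k$ and $S'_k$,
both even at position $0$. By Lemma~\ref{lem:order}(b) there is a menu $M_k$
with $x_k\in c(M_k)$ and $y_k\in M_k$. Add to $M_k$ a profile with range $S_k$
that is odd at position $0$. By Lemma~\ref{lem:range}, $x_k$ is still chosen.

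Form a matrix $T$ whose rows are the pairs $(z_1,z_2)\in M_1\times M_2$ with
$z_1(0)\equiv z_2(0)\pmod2$. The entries of such a row are those of $z_1$ in the
table of $M_1$, followed by those of $z_2$ in the table of $M_2$. Both menus
have members of both initial parities, so every member of either occurs in some
pair. The two groups of columns thus form the tables of $M_1$ and $M_2$, with
repeated rows. Since $z_k(j)\equiv z_1(0)+j\pmod 2$, the matrix $T$ is a mixed
table. By (T1) and (T3) the row $(x_1,x_2)$ is chosen. Comparing it with the row
$(y_1,y_2)$ proves the claim.

(b) In both cases there is a mixed table $T$ with a chosen row $x$ of range $S$
and a row $y$ of range $S'$. In $T^+$ the rows $(x,0)$ and $(y,0)$ have ranges
$S^+$ and $(S')^+$. By (T4) the first is chosen, and the second is chosen iff
$y$ is chosen in $T$.

(c) Apply $T\mapsto T^+$ a total of $k$ times to the one-column table with
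entries $0$ and $a$. By (T5) and (T4), the rows with range $\iv0k$ are chosen
and those with range $\iv a{a+k}$ are not.
\end{proof}

\noindent
A single comparison, between $\iv01$ and $\iv02$, now decides the whole
operator.

\begin{lemma}\label{lem:dichotomy}
A structural operator that satisfies $\R I$ is either $\smin$ or $\smax$.
\end{lemma}
\begin{proof}
Let $T$ be any table, and let $a_i$ and $b_i$ be the least and greatest entries
of row $i$. Choose $k\ge2$ at least as large as every entry, and apply
$T\mapsto T^+$ a total of $k$ times. All rows descending from row $i$ then have
range $\iv{a_i}{b_i+k}$. By (T4),
\begin{equation}\label{eq:intervals}
c(T)=\{i\mid \iv{a_i}{b_i+k}\preceq\iv{a_h}{b_h+k}\text{ for all rows }h\}.
\end{equation}
For the rest of the proof, (a)--(c) refer to Lemma~\ref{lem:rules}. By (c),
$\iv01$ is eligible and $\iv01\preceq\iv12$. Combining this with
$\iv01\preceq\iv01$ by (a) gives $\iv01\preceq\iv02$. There are two cases,
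neither of which depends on $T$.

\emph{Case 1: $\iv01\sim\iv02$.}
By (b) and induction, all $\iv0b$ with $b\ge1$ are equivalent. By (c), they
strictly precede every $\iv ab$ with $1\le a<b$. Some row of $T$ contains a
zero, so \eqref{eq:intervals} selects exactly the rows with $a_i=0$. The
operator is $\smin$.

\emph{Case 2: $\iv01\prec\iv02$.}
By (b) and induction,
\begin{equation}\label{eq:strict}
\iv0b\prec\iv0{b+1}\qquad(b\ge1).
\end{equation}
We claim that, more generally,
\begin{equation}\label{eq:upper}
\iv ab\prec\iv0{b+1}\qquad(0\le a<b).
\end{equation}
Otherwise $\iv0{b+1}\preceq\iv ab$. Combining this with $\iv0b\preceq\iv0b$ by
(a) gives $\iv0{b+1}\preceq\iv0b$, contrary to \eqref{eq:strict}. It follows
from \eqref{eq:upper} and (c) that every $\iv ab$ with $a<b$ is eligible.

Now suppose $b\ge a+2$ and $b\ge2a$. By \eqref{eq:upper},
$\iv a{b-1}\preceq\iv0b$. Taking the union with $\iv ab$ on both sides, as (a)
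permits, gives $\iv ab\preceq\iv0b$. Also $\iv0{b-a}\preceq\iv ab$, by (c) if
$a\ge1$ and trivially if $a=0$. Taking the union with $\iv ab$ again, and using
$b-a\ge a$, gives $\iv0b\preceq\iv ab$. Thus $\iv ab\sim\iv0b$.

By the choice of $k$, this applies to every interval in \eqref{eq:intervals}. By
\eqref{eq:strict}, the chosen rows are then exactly those with least $b_i$. The
operator is $\smax$.
\end{proof}

\noindent
Dropping the standing assumption $\R I$, we obtain the full classification.

\begin{theorem}\label{th:five}
For consistent priors over a countably infinite set of atoms, there are exactly
five structural revision operators: $\smax$, $\smin$, their duals, and the
trivial operator.
\end{theorem}
\begin{proof}
The five operators are structural by Proposition~\ref{prop:sound}, and the
values of $p\circ\top$ and $(p\leftrightarrow q)\circ\top$ tell them apart.
Conversely, let $\circ$ be structural. Then $p\circ\top$ is consistent and
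depends on no atom other than $p$, so it is equivalent to $p$, $\lnot p$ or
$\top$. By $\R N$ the same case holds for all atoms. In the first case
Lemma~\ref{lem:dichotomy} applies to $\circ$. In the second it applies to the
dual of $\circ$. In the third $\circ$ is trivial, by Lemma~\ref{lem:complete}.
\end{proof}

\begin{theorem}\label{th:main}
For consistent priors over a countably infinite set of atoms, a revision
operator satisfies the basic postulates together with $\R N$, $\R F$, $\R O$,
$\R U$, $\Rs5$, $\Rs6$, $\R I$ and $\R H$ if and only if it is $\smax$. This
fails if any one of the eight named postulates is omitted.
\end{theorem}
\begin{proof}
The equivalence follows from Proposition~\ref{prop:sound} and
Lemma~\ref{lem:dichotomy}. For each of the eight postulates we now give an
operator, different from $\smax$, that satisfies the basic postulates and the
other seven. Write $V=[\phi]$ and $M=[\mu]$. Postulates that are not discussed
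are verified as in Proposition~\ref{prop:sound}.

\emph{Without $\R H$}, take $\smin$. \emph{Without $\R I$}, take the trivial
operator.

\emph{Without $\R N$.} Define the operator as $\smax$, but with a weighted
Hamming distance in which one atom $a$ has weight $2$ and all others weight $1$.
An unused atom adds its weight to every score, so the alphabet is immaterial.
Postulate $\R H$ holds because the larger of two positive weights is less than
their sum. For $V=\{\emptyset\}$ and $M=\{a,b\}$, only $b$ is chosen.

\emph{Without $\R O$.} Minimize $\max_{v\in V}d(v,w)$ over $M$, as in
\cite{Revesz,HW}. An unused atom adds $1$ to every score, and $\R5$, $\R6$ hold
without restriction. Revising $p\leftrightarrow q$ by $p$ gives
$p\land\lnot q$, whereas $\smax$ gives $p$.

\emph{Without $\R U$.} Minimize $\max_{v\in V}s^M(v,w)+\min_{v\in V}s^M(v,w)$.
Again an unused atom adds $1$ to every score. Here
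$(p\leftrightarrow q)\circ\top\equiv\top$, so the operator satisfies $\R H$ and
differs from $\smax$.

\emph{Without $\R F$.} Select
$\bigcup_{v\in V}\operatorname{argmin}_{w\in M}|v\setminus w|$. A model $v$ in
which an unused atom is false accepts both values of that atom, so the alphabet
is immaterial. An atom constant on $M$ adds the same cost to every outcome,
which gives $\R O$, and $\R U$ is clear. Harmless information intersects each of
the sets in the union with $[\mu_2]$, which gives $\Rs5$ and $\Rs6$. Finally,
$p\circ\top\equiv p$ and $(p\leftrightarrow q)\circ\top\equiv\top$.

\emph{Without $\Rs6$.} Select $w\in M$ unless it is dominated, i.e., unless some
$w'\in M$ is strictly closer than $w$ to every $v\in V$. With an unused atom,
$(w',b')$ can dominate $(w,b)$ only if $w'$ dominates $w$, as the models $(v,b)$
show; and in that case $(w',b)$ does dominate $(w,b)$. So the alphabet is
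immaterial. Atoms constant on $M$ do not affect domination, which gives $\R O$.
An undominated outcome stays so when $V$ grows or $M$ shrinks, which gives
$\R U$ and $\R5$. Again $(p\leftrightarrow q)\circ\top\equiv\top$.

\emph{Without $\Rs5$.} A \emph{match} for $v$ in $M$ is a member of $M$ that
agrees with $v$ on all atoms not constant on $M$. If it exists, it is the unique
member nearest to $v$. Return $\phi\smax\mu$ if every $v\in V$ has a match, and
$\mu$ otherwise. The existence of matches is unaffected by symmetries, unused
atoms and atoms constant on $M$. So the operator is well defined and satisfies
$\R N$, $\R F$ and $\R O$. It agrees with $\smax$ for $\mu=\top$, which gives
$\R I$ and $\R H$. An instance of $\R U$ is trivial if some model of
$\phi_1\lor\phi_2$ has no match, and is inherited from $\smax$ otherwise. An
instance of $\Rs6$ is trivial if some $v\in V$ has no match in $[\mu_1]$.
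Otherwise a harmless $\mu_2$ retains all matches, which remain matches in
$[\mu_1\land\mu_2]$, and the instance is inherited from $\smax$. For
$V=\{\emptyset\}$ and $M=\{p,q,pq\}$ the operator returns all of $M$, unlike
$\smax$.
\end{proof}

\noindent
By Lemma~\ref{lem:dichotomy}, replacing $\R H$ with its negation characterizes
Forbus's operator. Moreover, $\R H$ can be replaced by any condition that
$\smax$ satisfies and $\smin$ does not.

\begin{example}
Let $\phi=\top$ and $\mu=p\lor q$. With columns $\emptyset,p,q,pq$, the rows of
the outcomes $p$, $q$ and $pq$ are $(0,0,2,1)$, $(0,2,0,1)$ and $(1,1,1,0)$.
This problem compares the ranges $\iv02$ and $\iv01$ directly. An agent whose
operator is structural and satisfies Inertia must answer either $p\lor q$ or
$p\land q$. The first answer commits it to Forbus's operator on every problem,
and the second to the surprise min-max operator.
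\end{example}

\section{Characterizing the Operator over a Finite Alphabet}\label{sec:finite}
The preceding proofs draw on unused atoms. We now consider operators defined
only on the formulas over a finite alphabet $A$, with all postulates confined to
$A$. First, Theorem~\ref{th:main} has a counterpart for alphabets that are
finite but large.

\begin{corollary}\label{cor:finite}
For every $k$ there is an $n$ such that any operator over an alphabet of at
least $n$ atoms that satisfies the postulates of Theorem~\ref{th:main} agrees
with $\smax$ whenever $\phi$ and $\mu$ together contain at most $k$ atoms.
\end{corollary}
\begin{proof}
We may assume $k\ge2$. Let $A_n$ consist of the first $n$ atoms. For $n\ge k$,
let $B_n$ be the finite set of operators over $A_n$ that satisfy the postulates
and differ from $\smax$ on some pair of formulas over $A_k$. By $\R F$, as at
the start of Section~\ref{sec:tables}, each member of $B_{n+1}$ restricts to a
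member of $B_n$. If the claim fails, then by renaming and restriction every
$B_n$ is nonempty. K\H{o}nig's lemma then gives a sequence of operators, one
from each $B_n$, each extending the previous one. Every instance of a postulate
involves finitely many atoms, and a renaming agrees on these with a permutation
of some $A_n$. So the union of the sequence satisfies all the postulates and
differs from $\smax$, contradicting Theorem~\ref{th:main}.
\end{proof}

\noindent
Second, if a procedural postulate in the style of \cite{Haret} is acceptable,
then no unused atoms are needed. Fix $A$, with $\epsilon$ and $\alpha$ as in
Section~\ref{sec:postulates}. For consistent $\phi$ and $\mu$, $v\in[\phi]$ and
$w\in[\mu]$, define formulas $\tau_v$ and $\delta_w$ by
\[
[\tau_v]=\{x\subseteq A\mid x\in[\phi_v\circ(\mu\lor\mu_x)]\},\qquad
\delta_w=\alpha\circ\bigvee_{v\in[\phi]}\big(\epsilon\circ f_w(\tau_v)\big).
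\]
The models of $\tau_v$ are the outcomes that $v$ would accept if they were
offered alongside $\mu$. The inner revision in $\delta_w$ finds the smallest
corrections that make $w$ acceptable to $v$, and the outer one keeps the largest
of these as $v$ varies. We use a simple form of the Addition postulate of
\cite{Haret}, and a replacement for $\R{BOWS}$.
\begin{description}
\item[($\Rp A$)] If $p\in A\setminus w$, then
$\epsilon\circ\mu_{w,w\cup\{p\}}\equiv\mu_w$.
\item[($\Rp{BOWS}$)] A model $w$ of $\mu$ satisfies $\phi\circ\mu$ iff
$\delta_w\land\big(\epsilon\circ\bigvee_{u\in[\mu]}\delta_u\big)$ is consistent.
\end{description}

\begin{theorem}\label{th:finite}
For consistent priors over any finite alphabet, a revision operator satisfies
the basic postulates, the restrictions of $\R5$, $\R6$, $\R N$ and $\R F$ to
complete priors, $\Rp A$ and $\Rp{BOWS}$ if and only if it is $\smax$.
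\end{theorem}
\begin{proof}
The postulates other than $\Rp{BOWS}$ hold for $\smax$. They also force a
complete prior $\phi_v$ to select the outcomes nearest to $v$. Indeed, the proof
of Lemma~\ref{lem:complete} applies, with the step $w\prec w'$ now supplied by
$\Rp A$ after flipping by $v$. It remains to show that, for an operator with
this behavior on complete priors, the condition in $\Rp{BOWS}$ holds exactly for
$w\in[\phi\smax\mu]$.

Put $M=[\mu]$. Then $[\tau_v]$ is the ball of radius $d(v,M)$ around $v$. The
distance from $w\in M$ to this ball is $s^M(v,w)$: it is at least this by the
triangle inequality, and the value is attained on a shortest path from $w$ to
$v$. So the models of $\epsilon\circ f_w(\tau_v)$ have size $s^M(v,w)$. Since
$\alpha$ selects the largest interpretations, $\delta_w$ is consistent and all
its models have size $\max_{v\in[\phi]}s^M(v,w)$. Finally, $\epsilon$ selects
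all the smallest models of $\bigvee_u\delta_u$. These include a model of
$\delta_w$ exactly when $w$ minimizes the maximum surprise.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Over an infinite supply of atoms, the structural postulates and Inertia leave an
agent with a consistent prior just two ways to revise: by the best case or by
the worst case of relative Hamming surprise. The surprise min-max operator is
thus the only alternative to Forbus's operator within this class, and it admits
a characterization by independent postulates that do not describe how it is
computed.

Two questions about finite alphabets remain. Corollary~\ref{cor:finite} gives no
explicit bound on the number of unused atoms it needs. And we have not
determined whether qualitative postulates like those of Theorem~\ref{th:main}
suffice for problems that use every available atom, where our characterization
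relies on the procedural postulate $\Rp{BOWS}$.

\end{document}
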